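# The Price of a Lead Time: Sharp Regret for Lost-Sales Inventory Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm replenishes one product with lead time $L$, loses unmet demand, and observes only sales. For i.i.d. demand, Zhang, Chao and Shi (2020) bounded the regret against the best base-stock policy by $K\sqrt T$, with $K$ exponential in $L$. Agrawal and Jia (2022) made the dependence polynomial. This paper determines the coefficient of $\sqrt T$ for arbitrary demand sequences bounded away from zero. Let $h$ and $p$ be the unit holding and penalty costs. If demand never exceeds $\bar D$, a policy that pools the orders of simulated systems has regret $O\big(\bar D\sqrt{h(p+hL)T\log T}\big)$ plus a term logarithmic in $T$. For $p\ge h$ this is optimal up to $\sqrt{\log T}$. If demand has no upper bound, we find the exact asymptotic minimax constant for every $L$, $h$ and $p$. Both upper bounds extend to continuous i.i.d. demand with no positive lower bound.

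*Key words:* inventory, lost sales, lead time, censored demand, adversarial demand, minimax regret

## 1. Introduction

Lost sales and lead times make learning difficult in two ways. A stockout hides the demand that caused it, and an order affects costs long after it is placed. The optimal policy is complicated even when the demand law is known, so the usual benchmark is the best base-stock level in a given interval $[\underline S,\bar S]$.

For i.i.d. demand, Huh et al. (2009) obtained regret $O(T^{2/3})$. Zhang et al. (2020, Theorem 1) obtained $K\sqrt T$, where $K$ is proportional to $\max(h,p)^2(\bar S-\underline S)^2c_1^{-2L}c_2^{-L}$ for two probabilities $c_1,c_2$. Agrawal and Jia (2022) obtained the leading term $\tilde O((L+1)\max(h,p)\bar S\sqrt T)$, and Lyu et al. (2024) matched that rate by another method. Since $\bar S$ grows linearly in $L$, this bound is quadratic in $L$. For piecewise stationary demand and $L\ge1$, Amiri et al. (2026) give bounds of order $T^{2/3}$.

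The $\Omega(\sqrt T)$ example of Zhang et al. has $L=0$, so it does not show what the lead time costs. That is the question studied here.

### 1.1. Main Results and Contributions

The exponent of $T$ is unchanged. The contribution is its coefficient, with the base-stock level chosen in hindsight and no stochastic model for demand.

(a) *Bounded demand.* The leading term of the regret is at most $17\bar D\sqrt{h(p+h(L+1))T\log(T+1)}$ (Theorem 1). The dependence on the lead time falls from $L^2$ to $\sqrt L$, and it disappears when $L\le p/h$. The policy averages the *orders* of base-stock systems. When their stocks differ widely, this pooling saves enough to pay for the added cost of learning.

(b) *Unbounded demand.* The minimax regret is asymptotic to $h\sigma(\bar S-\underline S)\sqrt{T/(2\pi)}$, where $\sigma^2$ is the value of a linear program (Theorem 2 and Corollary 1). The program has a closed-form solution when $L\le p/h$. For every $L$, the coefficient of $(\bar S-\underline S)\sqrt{hpT}$ lies between $0.398$ and $0.475$.

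(c) *Lower bounds for every lead time.* These hold even for randomized policies that observe lost demand (Proposition 1).

Both policies use the horizon $T$. The lower bounds use dependent demand, and no optimality within the i.i.d. class is claimed.

### 1.2. Outline and General Notation

Section 2 gives the model, §3 the algorithms, §4 the analysis, and §5 open questions. The appendices prove the lemmas and the lower bounds. We write $x^\pm=\max(\pm x,0)$, let $\Phi$ be the standard normal distribution function, and set
$$M=L+1,\qquad r=p/h,\qquad P=M+r,\qquad \Delta=\bar S-\underline S .$$
Outside the statements in §4.1, costs are measured in units with $h=1$.

## 2. Model Description

Fix $L\ge1$, $T\ge M$, $h,p>0$ and demands $d_1,\dots,d_T\ge0$. The system starts empty. In period $t$ the firm orders $q_t\ge0$ and receives $a_t=q_{t-L}$, with $a_t=0$ for $t\le L$. Its on-hand stock is $I_t=J_{t-1}+a_t$. It sells $y_t=\min(I_t,d_t)$, keeps $J_t=I_t-y_t$, and loses $\ell_t=d_t-y_t$. It observes $y_t$ but not $\ell_t$. Period $t$ is a *stockout* if $J_t=0$. The total cost is $\mathcal C=\sum_{t\le T}(J_t+r\ell_t)$.

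Let $Y_t=\sum_{i\le t}y_i$, and let $X_t=\sum_{i\le t}q_i-Y_{t-1}$ be the inventory position after ordering. Then $Y_t=0$ for $t\le L$, and for $t\ge M$,
$$J_t=X_{t-L}-(Y_t-Y_{t-M}),\qquad Y_t=\min\{Y_{t-1}+d_t,\;Y_{t-M}+X_{t-L}\}.\tag{1}$$
Summing the first identity gives
$$\mathcal C=\sum_{t\le T-L}X_t-\sum_{n=T-L}^TY_n-rY_T+r\sum_{t\le T}d_t.\tag{2}$$

The base-stock policy with level $S$ has $X_t\equiv S$. It orders $S$ first and then replaces each sale. Its variables carry the superscript $S$, and its cost is $\mathcal C(S)$. By induction, $a_t^S$, $y_t^S$ and $J_t^S$ are nondecreasing in $S$, and $Y_t^S$ is nondecreasing in every demand. The regret against a set $\mathcal S$ of levels is
$$R_T(\mathcal S)=\mathcal C-\min_{S\in\mathcal S}\mathcal C(S).$$
This is at least the regret against any fixed level in $\mathcal S$, which is the criterion of Zhang et al.

Stock cannot be discarded, so a bound for arbitrary sequences must account for long spells of negligible demand (see Hihat et al. 2023 for $L=0$). We measure them by
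$$Q_t(a)=\big(Q_{t-1}(a)+a-d_t\big)^+=\max_{0\le j\le t}\Big(ja-\sum_{i=t-j+1}^td_i\Big),\qquad Q_0(a)=0.$$
This is the stock of a system that receives $a$ in every period. It vanishes if all demands are at least $a$. Our bounds use values of $a$ that tend to zero with $T$.

## 3. Nonparametric Algorithms

### 3.1. The Pooled-Order (PO) Policy

Suppose $d_t\le\bar D$, and choose units with $\bar D=1$. Set
$$\eta=\min\Big\{\frac18\sqrt{\frac{\log(T+1)}{PT}},\ \frac{10^{-5}}{P^2M}\Big\},\qquad \varepsilon=\eta M^2,\qquad \mathcal G=\{iM/T:0\le i\le T\}.$$
The policy simulates one base-stock system for each $s\in\mathcal G$, on a *net demand* $d'_t\in[0,1]$ defined below. A lowercase superscript $s$ always refers to these simulated systems. Put
$$c_t^s=J_t^s-ry_t^s,\qquad \pi_t(s)\propto\exp\Big(-\eta\sum_{i\le t-M}c_i^s\Big).$$
Let $E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ refer to $s\sim\pi_t$.

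**Algorithm 1 (PO).** Set $\hat Q_0=0$ and $u_t=0$ for $t\le0$. In each period $t$:

1. Order $q_t=\varepsilon+E_{t+L}[a^s_{t+L}]-u_{t-1}$.
2. Set $\hat d_t=1$ if $t$ is a stockout, and $\hat d_t=y_t$ otherwise. Put $d'_t=(\hat d_t-\varepsilon-\hat Q_{t-1})^+$ and $\hat Q_t=(\hat Q_{t-1}+\varepsilon-\hat d_t)^+$. Advance every simulated system with demand $d'_t$.
3. Compute $e_t=E_t[J_t^s]-E_{t+1}[J_t^s]$, $\;v_t=\mathrm{Var}_t(J_t^s)$ and $u_t=e_t^++\eta v_t$.

Step 1 uses only data from periods before $t$. The deduction $e_t^+$ removes stock left over when the weights move. The deduction $\eta v_t$ saves holding cost when the simulated stocks stay far apart for a long time. The constant stream $\varepsilon$ keeps orders nonnegative.

### 3.2. The Constant $\sigma$ and Its Certificates

For a random variable $W$ on $\{0,1,2,\dots\}$, write $F(j)=\mathbb P(W>j)$ and $\varphi(j)=\mathbb E(W-j)^+$. Call $W$ *admissible* if
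$$\mathbb EW=r,\qquad \varphi(j+M)\le rF(j)\quad\text{for all }j\ge0.\tag{3}$$
Define
$$\sigma^2=\frac1P\max\{\mathrm{Var}\,W:\ W\text{ admissible}\}.$$
One may think of $W$ as the time a marginal unit spends on the shelf. The first condition says that the unit breaks even. The second limits what a firm can gain by ordering less after watching the unit wait.

Let $b_j(w)=r\mathbb 1(w>j)-(w-j-M)^+$. A *certificate of order $K$* consists of real numbers $c,\omega$ and weights $\mu_j\ge0$, with $\mu_j=1$ for $j\ge K$, such that
$$\tfrac12(w-r)^2+c(w-r)+\sum_{j\ge0}\mu_jb_j(w)\le\tfrac12\omega(w+M)\qquad(w=0,1,2,\dots).\tag{4}$$
Both sides are affine for $w\ge K+M$. Hence (4) is equivalent to its cases $w\le K+M$ together with the slope condition
$$c+K+M-\tfrac12-\sum_{j<K}\mu_j\le\tfrac12\omega.\tag{5}$$
Minimizing $\omega$ is therefore a finite linear program. Given $\vartheta\in(0,1]$, fix a certificate with $0<\omega\le(1+\vartheta)\sigma^2$. Lemma 2 below shows that one exists.

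### 3.3. The Expiring-Cut (EC) Policy

Let $f_0=0$, and let $f_k$ be the first stockout at or after $f_{k-1}+M$. Cycle $k$ is the set of periods $(f_{k-1},f_k]$, and we write its length as $M+W_k$.

A period $t$ in cycle $k$ has *age* $t-f_{k-1}-M$. Periods of negative age are *waiting*, $f_k$ is *closing*, and the others are *idle*. An idle period is never a stockout.

**Algorithm 2 (EC).** Let $\tau_t=(1+\vartheta)T+1-t$. In period $t$ of cycle $k$:

1. Let $m_t$ be the total size of the active cuts, and set
$$\xi_t=c-\sum_{i<k}(W_i-r)-m_t,\qquad x_t=\underline S+\Delta\,\Phi\big(\xi_t/\sqrt{\omega\tau_t}\big).$$
2. Raise the inventory position to $x_t$ if it is lower. Otherwise order nothing.
3. If $t$ turns out to be idle with age $j$, create a *cut* of size $\mu_j$. It is active from $t+1$ through the first stockout at or after $t+M$.

## 4. Performance Analysis and Discussions

### 4.1. Main Results of the Paper

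**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $d\in[0,\bar D]^T$, the PO policy satisfies*
$$R_T([0,\infty))\le17h\bar D\sqrt{PT\log(T+1)}+C_0h\bar DP^2M\log(T+1)+2hP\sum_{t\le T}Q_t(\varepsilon\bar D).$$

**Theorem 2.** *There is a constant $C$, depending only on $L,h,p,\Delta,\vartheta$ and the certificate, such that for every $d\in[0,\infty)^T$ the EC policy satisfies*
$$R_T([\underline S,\bar S])\le(1+\vartheta)\,h\sigma\Delta\sqrt{\frac T{2\pi}}+C+C\sum_{t\le T}Q_t\big(C/\sqrt T\big).$$

Let $\mathcal R_T(\mathcal S;\mathcal D)$ be the infimum over policies of $\sup_{d\in\mathcal D^T}\mathbb E R_T(\mathcal S)$.

**Proposition 1.** *The following hold even if policies may randomize and observe past demands in full.*

*(a) If $p\ge h$ and $0\le\underline D<\bar D$, then*
$$\liminf_{T\to\infty}T^{-1/2}\,\mathcal R_T\big([M\underline D,M\bar D];[\underline D,\bar D]\big)\ge h(\bar D-\underline D)\sqrt P/38.$$

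*(b) If $0\le M\underline D\le\underline S<\bar S$, then*
$$\liminf_{T\to\infty}T^{-1/2}\,\mathcal R_T\big([\underline S,\bar S];[\underline D,\bar S]\big)\ge h\sigma\Delta/\sqrt{2\pi}.$$

**Corollary 1.** *(a) If $0<M\underline D\le\underline S<\bar S$, then with or without censoring,*
$$\lim_{T\to\infty}T^{-1/2}\,\mathcal R_T\big([\underline S,\bar S];[\underline D,\infty)\big)=h\sigma\Delta/\sqrt{2\pi}.$$

*(b) Let demand be i.i.d. with $\mathbb P(D=0)=0$, which includes the model of Zhang et al. With $\vartheta=0.01$, EC satisfies*
$$\mathbb ER_T([\underline S,\bar S])\le(0.48+o(1))\,\Delta\sqrt{hpT}\quad\text{for every }L.$$
*If also $D\le\bar D$, then PO satisfies $\mathbb ER_T([0,\infty))\le(17+o(1))h\bar D\sqrt{PT\log T}$.*

*Proof.* In (a), the $Q_t$ terms vanish for large $T$, and $\vartheta$ is arbitrary.

For (b), $Q_t(a)$ is the maximum of a walk whose steps are at most $a$. It is therefore at most $a$ times the number of steps after which the walk is positive. Thus
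$$\mathbb EQ_t(a)\le a\sum_{j\ge1}\mathbb P(D_1+\dots+D_j<ja).$$
The series converges for small $a$ by a Chernoff bound, and it tends to $0$ with $a$ by dominated convergence. So $\mathbb EQ_t(a)=o(a)$ uniformly in $t$. Apply the two theorems and Lemma 1(b) below. ∎

### 4.2. Building Blocks for Regret Analysis

The lemmas are proved in Appendix A. The first two describe $\sigma$.

**Lemma 1.** *(a) Admissible laws have uniformly exponential tails. The maximum defining $\sigma$ is attained, and every maximizer satisfies $\varphi(j)\ge rF(j-1)$ for all $j\ge0$.*

*(b) $r\le\sigma^2\le\sqrt2\,r$.*

*(c) If $L\le r$ and $\rho\in(0,1)$ solves $\rho^M=r(1-\rho)$, then $\sigma^2=\dfrac rP\Big(\dfrac{1+\rho}{1-\rho}-r\Big)$.*

For example, $L=1$ and $p=h$ give $\sigma^2=(1+\sqrt5)/3$.

**Lemma 2.** *The least $\omega$ among certificates of order $K$ tends to $\sigma^2$ as $K\to\infty$.*

The next two lemmas concern PO. Its *net system* has arrivals $a'_t=E_t[a_t^s]-u_{t-M}$, which may be negative, and
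$$J'_t=(J'_{t-1}+a'_t-d'_t)^+,\qquad \ell'_t=(J'_{t-1}+a'_t-d'_t)^-,\qquad J'_0=0.$$
Let $\mathcal C'=\sum_t(J'_t+r\ell'_t)$, and let $\mathcal C'(s)$ be the cost of level $s$ under $d'$.

**Lemma 3.** *(a) If $|t-i|\le134P$, then $\pi_t\le\sqrt2\,\pi_i$.*

*(b) $0\le u_t\le\varepsilon$, so all orders are nonnegative.*

*(c) We have*
$$\sum_tE_t[J_t^s+r\ell_t^s]+\sum_t(Le_t^++re_t^-)\le\min_{s\in\mathcal G}\mathcal C'(s)+\frac{\log(T+1)}\eta+132\eta P\sum_tv_t+16rM.$$

**Lemma 4.** $R_T([0,\infty))\le\mathcal C'-\min_{s\in\mathcal G}\mathcal C'(s)+2PM+2P\sum_tQ_t(\varepsilon)$.

The last two lemmas concern EC. In its analysis, $C$ and $O(\cdot)$ denote constants independent of $T$ and $d$.

Given $n\le T$, construct a set $B$ backwards. Take the last stockout in $[M,n]$, then the last stockout in $[M,n]$ that is at least $M$ periods earlier, and so on. Call $t$ *marked* if $t+L\in B$. Set
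$$\lambda_t=1-P\,\mathbb 1(t\text{ marked}),\qquad\Lambda_t=\sum_{i<t}\lambda_i,\qquad\zeta_t=\lambda_t\big(\xi_t+\Lambda_t+\tfrac12\lambda_t\big)-\tfrac12\omega.$$

**Lemma 5.** *Uniformly in $n$, we have $|\xi_t+\Lambda_t|\le C$ for $t\le n$, and $\sum_{t\in A}\zeta_t\le C$ for every interval $A\subseteq[1,n]$.*

**Lemma 6.** *The overshoot $o_t=X_t-x_t\ge0$ satisfies $\sum_to_t\le C+C\sum_tQ_t(C/\sqrt T)$.*

### 4.3. Proofs of the Main Results

**Proof of Theorem 1.** We compare the net system with the weighted average of the simulated systems.

*Step 1: the saving from pooling.* Set $V_t=r$ for $t>T$. For $t\le T$, set $V_t=0$ if $J'_t=0$, and $V_t=1+V_{t+1}$ otherwise. For any sequences with $\tilde J_0=0$ and $\tilde J_t=\tilde J_{t-1}+z_t+\tilde\ell_t$, summation by parts gives
$$\sum_t(\tilde J_t+r\tilde\ell_t)=\sum_t(V_t-r)z_t+\sum_t\big[(1+V_{t+1}-V_t)\tilde J_t+V_t\tilde\ell_t\big].\tag{6}$$

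For the net system, $z_t=a'_t-d'_t$ and every bracket vanishes. For $\tilde J_t=E_t[J_t^s]$ and $\tilde\ell_t=E_t[\ell_t^s]$, we have $z_t=E_t[a_t^s]-e_{t-1}-d'_t$, with $e_0=0$. The bracket is then at least
$$g_t:=\begin{cases}E_t[J_t^s]&\text{if }J'_t=0,\\ E_t[\ell_t^s]&\text{if }J'_t>0.\end{cases}$$
Subtracting the two instances of (6),
$$\mathcal C'-\sum_tE_t[J_t^s+r\ell_t^s]\le\sum_t\big[(V_{t+1}-r)e_t-(V_{t+M}-r)u_t\big]-\sum_tg_t.$$
Since $0\le V_{t+1}\le V_{t+M}+L$, each bracket here is at most $Le_t^++re_t^-+\eta v_t(r-V_{t+M})$. Lemma 3(c) now yields
$$\mathcal C'-\min_{s\in\mathcal G}\mathcal C'(s)\le\frac{\log(T+1)}\eta+16rM+\eta\sum_tv_t(133P-V_{t+M})-\sum_tg_t.\tag{7}$$

*Step 2: the saving pays for large variances.* The periods $t>T-134P$ contribute at most $M$ to the variance term of (7), because $v_t\le M^2/4$.

Consider any other $t$ with $V_{t+M}<133P$. The first $n>t$ with $J'_n=0$ then satisfies $n\le t+134P$. For $s<s'$, let $\delta_i=J_i^{s'}-J_i^s\in[0,M]$. Since $a_i^{s'}\ge a_i^s$, we have $\delta_{i-1}\le\delta_i+\ell_i^s$. Bounded demand gives $\ell_n^s\le1$. Hence
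$$\delta_t\le1+J_n^{s'}+\sum_{t<i<n}\ell_i^s.$$
Use $\delta_t^2\le1+2M(\delta_t-1)^+$ and Lemma 3(a) to obtain
$$v_t=\sum_{s<s'}\pi_t(s)\pi_t(s')\delta_t^2\le\frac12+4M\sum_{t<i\le n}g_i.$$
These periods therefore contribute at most
$$133\eta P\Big(\frac T2+4M\cdot134P\sum_ig_i\Big)\le\frac{133}2\eta PT+\sum_ig_i,$$
because $\eta P^2M\le10^{-5}$. The last sum cancels in (7). The theorem follows from Lemma 4, the choice of $\eta$, and $8+133/16<17$. ∎

**Proof of Theorem 2.** Fix $S\in[\underline S,\bar S]$.

*Step 1: linearization.* Let $Z_t=Y_t^S-Y_t$, so $Z_t=0$ for $t\le L$. For $t\ge M$, (1) gives $Z_t\le Z_{t-1}$ if $t$ is not a stockout of EC, and $Z_t\le Z_{t-M}+S-x_{t-L}$ if it is. Choose $n\in[T-L,T]$ to maximize $Z_n$. Iterating backwards from $n$ gives $Z_n\le\sum_{t\text{ marked}}(S-x_t)$. By (2),
$$\mathcal C-\mathcal C(S)\le\sum_{t\le T-L}(X_t-S)+PZ_n\le\sum_{t\le n}\lambda_t(x_t-S)+L\Delta+\sum_to_t.\tag{8}$$

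*Step 2: a Gaussian potential.* Let $\Psi(\tau,z)=\mathbb E(z+\sqrt{\omega\tau}\,\mathcal N)^+$, with $\mathcal N$ standard normal. Then
$$\Psi\ge z^+,\qquad \Psi_\tau=\tfrac\omega2\Psi_{zz},\qquad x_t=\underline S+\Delta\Psi_z(\tau_t,\xi_t).$$
For $\tau\ge\vartheta T$, the derivatives $\Psi_{zzz},\Psi_{z\tau},\Psi_{zz\tau},\Psi_{\tau\tau}$ are $O(1/T)$ uniformly in $z$.

Write $\Psi^{(t)}=\Psi(\tau_t,-\Lambda_t)$ and $\kappa_t=\Psi_{zz}(\tau_t,-\Lambda_t)\ge0$. Since $\lambda_t$ and $\xi_t+\Lambda_t$ are bounded, Taylor expansion at $(\tau_t,-\Lambda_t)$ gives
$$\lambda_t\Psi_z(\tau_t,\xi_t)+\Psi^{(t+1)}-\Psi^{(t)}=\kappa_t\zeta_t+O(1/T).$$
Also $-(S-\underline S)\Lambda_{n+1}\le\Delta\Psi^{(n+1)}$. Summing,
$$\sum_{t\le n}\lambda_t(x_t-S)\le\Delta\Big(\Psi^{(1)}+\sum_{t\le n}\kappa_t\zeta_t+C\Big).$$

Each set $\{t\le n:\kappa_t>z\}$ is a union of maximal intervals, and Lemma 5 applies to each of them. Integrating over $z>0$,
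$$\sum_{t\le n}\kappa_t\zeta_t\le C\Big(\kappa_1+\sum_{t<n}(\kappa_{t+1}-\kappa_t)^+\Big)=O(1).$$
Finally, $\Psi^{(1)}=\sqrt{\omega(1+\vartheta)T/(2\pi)}\le(1+\vartheta)\sigma\sqrt{T/(2\pi)}$. Inequality (8) and Lemma 6 complete the proof. ∎

### 4.4. Connection with Prior Literature

Several tools above are borrowed.

- The sample-path structure of base-stock systems is due to Janakiraman and Roundy (2004) and Huh et al. (2009). The cycles of EC follow the marginal unit in their derivative recursion.
- Zhang et al. (2020) used random cycles and a simulated system running in parallel.
- Huh and Rusmevichientong (2009) bounded overshoot by a queue.
- Exponential weights are standard (Cesa-Bianchi and Lugosi 2006). The constant $\sqrt{T/(2\pi)}$ and its random-walk potential go back to Cover (1965).
- Replacing a censored value by its upper bound is a familiar device, and no novelty is claimed for it.

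For zero lead time, non-i.i.d. demand is treated by Lugosi et al. (2017), Hihat et al. (2023), Ichikawa et al. (2026) and Pineci and Xu (2026). For i.i.d. demand, Chen et al. (2024) obtain $\tilde O(L+\sqrt T)$ against the best constant-order policy, which is a different benchmark.

The new elements here are the variance cancellation in (7), the program (3) with the policy built from its dual, and the constructions in Appendix B.

## 5. Concluding Remarks

With bounded demand and $p\ge h$, a lead time raises the worst-case coefficient of $\sqrt T$ by a factor of order $\sqrt{1+hL/p}$, up to a logarithm. With unbounded demand it acts almost entirely through the width $\bar S-\underline S$.

Three questions remain. The factor $\sqrt{\log T}$ in Theorem 1 may be removable. The first term of that theorem dominates the second only when $T$ exceeds a multiple of $P^3M^2\log T$, and this threshold has not been optimized. Finally, Lemma 1 gives no closed form for $\sigma$ when $L>p/h$.

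## Appendix A: Proofs for Lemmas in §4

**Proof of Lemma 1.** (a) Let $n=\lceil2r\rceil$. Summing (3) over $i\le j<i+n$ gives $n\varphi(i+n+M)\le r\varphi(i)$. Hence
$$\varphi(j)\le r\,2^{-\lfloor j/(n+M)\rfloor}.\tag{9}$$
The admissible set is nonempty by the example in (b). By (9) it is compact, and the variance is continuous on it.

Let $j\ge1$ be an atom of a maximizer. Moving equal small masses from $j$ to $j-1$ and $j+1$ keeps the mean and raises the variance. It raises $\varphi$ only at $j$ and lowers $F$ only at $j-1$. So the constraint with index $j-1$ or $j-M$ must be tight. In the first case $\varphi(j)\ge\varphi(j-1+M)=rF(j-1)$. In the second, $\varphi(j)=rF(j-M)\ge rF(j-1)$.

For a non-atom $j\ge1$ with $F(j-1)>0$, apply this to the next atom. The remaining cases are immediate.

(b) Let $W=MG$, where $\mathbb P(G\ge i)=(r/P)^i$. Then $\mathbb EW=r$ and $\mathrm{Var}\,W=rP$. For $iM\le j<(i+1)M$ we have $\varphi(j+M)\le\varphi((i+1)M)=rF(j)$. So $W$ is admissible and $\sigma^2\ge r$.

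For the upper bound, extend $\varphi$ to real arguments and write $\varphi(M)=(1-\beta)r$ with $\beta\in(0,1]$. Integrating (3) gives $\int_M^\infty\varphi\le r^2$. Convexity gives
$$\int_0^M\varphi\le\frac{Mr(2-\beta)}2,\qquad \int_M^\infty\varphi\ge\frac{Mr(1-\beta)^2}{2\beta}.$$
The two bounds on $\int_M^\infty\varphi$ imply $M/P\le2\beta/(1+\beta^2)$. Therefore
$$\mathrm{Var}\,W=2\int_0^\infty\varphi-r^2\le rP+rM(1-\beta)\le rP\Big(1+\frac{2\beta(1-\beta)}{1+\beta^2}\Big)\le\sqrt2\,rP.$$

(c) Put $\psi_j=\rho\varphi(j)-\varphi(j+1)$. The equation for $\rho$ gives
$$0\le rF(j)-\varphi(j+M)=r\psi_j+\sum_{i=0}^L\rho^{L-i}\psi_{j+i}.$$
Set $\nu_j=0$ for $j<0$, and $(r+\rho^L)\nu_j=1-\sum_{i=1}^L\rho^{L-i}\nu_{j-i}$ for $j\ge0$. Since $L\le r$, induction gives $0\le\nu_j\le1/(r+\rho^L)$.

Multiply the display by $\nu_j$ and sum. This yields $0\le\sum_j\psi_j=r-(1-\rho)\sum_j\varphi(j)$. Equality holds for the admissible law $F(j)=\rho^{M+j}$. Finally, $\mathrm{Var}\,W=2\sum_{j\ge0}\varphi(j)-r-r^2$. ∎

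**Proof of Lemma 2.** Taking expectations in (4) under a maximizer shows $\omega\ge\sigma^2$.

Substitute $\alpha=\omega P/2$ and $\tilde c=c-\omega/2$, and let $H_K(w)=\frac12(w-r)^2+r(w-K)^+$. The program minimizes $\alpha$ subject to
$$H_K(w)+\tilde c(w-r)+\sum_{j<K}\mu_jb_j(w)\le\alpha\quad(w\le K+M),\qquad \sum_{j<K}\mu_j-\tilde c\ge K+M-\tfrac12.$$
It is feasible and bounded. By linear programming duality, its value is $\mathbb EH_K(W)+m(K+M-\frac12)$ for some $W$ on $\{0,\dots,K+M\}$ and some $m\ge0$ with
$$\mathbb EW+m=r,\qquad\varphi(j+M)+m\le rF(j)\quad(j<K).$$

The proof of (9) applies to $\varphi+m$ on $[0,K+M]$. So $m$ is exponentially small in $K$, and these laws have uniformly exponential tails. The value is thus $\frac12\mathbb E(W-r)^2+o(1)$. Every limit law is admissible, so $\limsup_K\alpha\le P\sigma^2/2$. ∎

**Proof of Lemma 3.** (a) Each $c_i^s$ ranges over an interval of length at most $P$. Hence $\pi_t/\pi_i\le\exp(\eta P|t-i|)\le\sqrt2$.

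For (b) and (c) we omit the superscript $s$ and use two facts. First, if $\pi^\theta\propto\pi e^{-\theta\eta f}$, then
$$E_{\pi^0}g-E_{\pi^1}g=\eta\int_0^1\mathrm{Cov}_{\pi^\theta}(f,g)\,d\theta.\tag{10}$$
Second, $\mathrm{Cov}_\pi(f,g)=\sum_{s<s'}\pi(s)\pi(s')(f(s')-f(s))(g(s')-g(s))$. For nondecreasing $f$ and $g$, this is nonnegative. It changes by a factor of at most $2$ between the nearby measures used below, since the bound in (a) also covers the interpolated measures.

For $t\ge M$, let $U_t=\sum_{i=t-L}^ty_i$. By (1), $s=J_t+U_t$, and both terms are nondecreasing in $s$. Put
$$\chi_t=\mathrm{Cov}_t(s,y_t),\qquad\mathcal X=\sum_t\chi_t,\qquad\mathcal V=\sum_tv_t.$$
The quantities $c_t,e_t,v_t,\chi_t$ vanish for $t<M$.

(b) Apply (10) with $f=c_{t-L}$ and $g=J_t$. Since $0\le\mathrm{Cov}(y_{t-L},J_t)\le\mathrm{Cov}(y_{t-L},s)$,
$$-2\eta r\chi_{t-L}\le e_t\le\eta(v_{t-L}+v_t).\tag{11}$$
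As $v_t\le M^2/4$, we get $u_t\le\frac34\eta M^2\le\varepsilon$.

(c) Jensen's inequality gives $E_{t+M}c_t\le-\eta^{-1}\log E_{t+L}e^{-\eta c_t}$. The right side telescopes, so
$$\sum_tE_{t+M}c_t\le\min_s\sum_tc_t^s+\eta^{-1}\log(T+1).$$
Apply (10) with $f=\sum_{i=t-L}^tc_i$ and $g=c_t$. The cross terms between stocks and sales are nonpositive, and $\mathrm{Cov}(U_t,y_t)\le\mathrm{Cov}(s,y_t)$. Hence
$$E_tc_t-E_{t+M}c_t\le\eta\sum_{i=t-L}^t(v_i+v_t)+2\eta r^2\chi_t.$$
Together with (11) and $J_t+r\ell_t=c_t+rd'_t$, this bounds the left side of (c) by
$$\min_s\mathcal C'(s)+\eta^{-1}\log(T+1)+4\eta M\mathcal V+4\eta r^2\mathcal X.\tag{12}$$

It remains to bound $\mathcal X$. Apply (10) with $f=c_t$ and $g=s$, and sum over $t$. The mean level stays in $[0,M]$, so
$$-M\le\eta\sum_t\big(2\,\mathrm{Cov}_t(J_t,s)-\tfrac r2\chi_t\big).$$
We have $\mathrm{Cov}_t(J_t,s)\le v_t+\sqrt{v_t\mathrm{Var}_tU_t}$ and $\mathrm{Var}_tU_t\le\mathrm{Cov}_t(s,U_t)\le2\sum_{i=t-L}^t\chi_i$. By the Cauchy–Schwarz inequality,
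$$r\mathcal X\le4\mathcal V+4\sqrt{2M\mathcal V\mathcal X}+\frac{2M}\eta\le4\mathcal V+\frac{r\mathcal X}2+\frac{16M\mathcal V}r+\frac{2M}\eta.$$
Thus $r^2\mathcal X\le32P\mathcal V+4rM/\eta$. Substitute this into (12). ∎

**Proof of Lemma 4.** Replacing $d$ by $\hat d\ge d$ leaves the orders and sales of PO unchanged, and it cannot lower any $Y_t^S$. By (2) it cannot lower the regret. It also cannot raise $Q_t(\varepsilon)$. So assume $d=\hat d$, and write $Q_t=Q_t(\varepsilon)$ and $\Xi=\sum_tQ_t$. Then
$$d_t=\varepsilon+d'_t+Q_{t-1}-Q_t,\qquad a_t=a'_t+\varepsilon\mathbb 1(t\ge M).$$

The standard reflection formulas are
$$J_t=\max_{0\le j\le t}\sum_{i=t-j+1}^t(a_i-d_i),\qquad\sum_t\ell_t=\max_{0\le n\le T}\sum_{i\le n}(d_i-a_i).$$
They also hold for the net system. Hence $J_t\le J'_t+Q_t$ and $\sum\ell_t\le\sum\ell'_t+L\varepsilon$, so $\mathcal C\le\mathcal C'+\Xi+rL\varepsilon$.

For $S=s+M\varepsilon$ with $s\ge0$, induction in (1) gives
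$$Y_t^S\le Y_t^s+\varepsilon t+\sum_{i\le t}(Q_{i-1}-Q_i)^+\le Y_t^s+\varepsilon t+\Xi.$$
By (2), $\mathcal C(S)\ge\mathcal C'(s)-ML\varepsilon-(P+r)\Xi$. For $S<M\varepsilon$ we have $Y_T^S\le\varepsilon T+\Xi$, so $\mathcal C(S)\ge\mathcal C'(0)-2r\Xi$.

All levels $s\ge M$ have the same sales, so the best of them is $M$. Rounding $s\le M$ up to $\mathcal G$ costs at most $M$, by (2). Adding these estimates proves the lemma. ∎

**Proof of Lemma 5.** If $b\in[M,n]$ is a stockout, then $B$ has exactly one point in $[b,b+L]$. The spacing allows at most one. If there were none, the backward construction would have selected $b$.

Every stockout in $[M,n]$ lies in some $[f_k,f_k+L]$ with $f_k\le n$. So each cycle completed by time $n$ has exactly one marked period, and an incomplete cycle has none. In particular, $\sum\lambda_t=W_k-r$ over a complete cycle $k$.

At most $L$ cuts remain active after a closing period, and all of them expire by the next one. For $t$ of age $j$, it follows that
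$$\xi_t+\Lambda_t=c+j+L-\sum_{0\le i<j}\mu_i-\gamma_t,\qquad0\le\gamma_t\le P+L\max_i\mu_i.$$
This is bounded, and hence so is $\zeta_t$. If $t$ is unmarked and $j\ge K$, then (5) gives $\zeta_t\le0$. Any part of a single cycle therefore contributes at most $C$.

It remains to treat an interval $A$ made of complete cycles. Since $\lambda_t(\Lambda_t+\frac12\lambda_t)=\frac12(\Lambda_{t+1}^2-\Lambda_t^2)$,
$$\sum_{t\in A}\zeta_t=\sum_k\Big[\tfrac12(W_k-r)^2+c(W_k-r)-\tfrac\omega2(W_k+M)\Big]-\sum_{t\in A}\lambda_tm_t.$$

Consider a cut created in period $t$, at age $j$ of cycle $k$, and active on $[t+1,b]$. The marks in that range correspond to the points of $B$ in $[b,b+L]$. There is at most one, and exactly one if $b\le n$.

If $[t+1,b]\subseteq A$, the cut contributes $\mu_j(P-(b-t))$ to $-\sum\lambda_tm_t$. This is at most $\mu_jb_j(W_k)$, because $b\ge\max(f_k,t+M)$.

At most $2L$ cuts cross an end of $A$, and each contributes at most $\mu_jP$. Those crossing the right end have $b_j(W_k)=r>0$. Inequality (4) now gives the claim. ∎

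**Proof of Lemma 6.** By Lemma 5, $\xi$ has bounded increments. So $|x_{t+1}-x_t|\le\delta:=C/\sqrt T$. In a waiting period, and in a closing period with $W_k=0$, $\xi$ does not decrease. There $x_t-x_{t+1}\le C/T$.

Let $z_t=(x_t-x_{t+1}-y_t)^+$ for $t<T$, and put $a=(2M+1)\delta$ and $\Xi=\sum_tQ_t(a)$. The ordering rule gives
$$o_{t+1}=\max_{i\le t+1}\big(x_i-x_{t+1}-(Y_t-Y_{i-1})\big).$$
A term with $i>t-L$ is at most $\sum_{t-L<j\le t}z_j$. Now let $i\le t-L$. If $[i+L,t]$ contains a stockout, then $Y_t-Y_{i-1}\ge X_i$ and the term is nonpositive. Otherwise sales equal demand on $[i+L,t]$, and the term is at most $Q_t(M\delta)$. Therefore
$$\sum_to_t\le L\sum_tz_t+\Xi.\tag{13}$$

In idle periods, $z_t\le(\delta-d_t)^+\le Q_t(a)$. Waiting periods, and closing periods with $W_k=0$, contribute $O(1)$ in total to $\sum z_t$.

Let $t$ be a closing period with $W_k\ge1$. Its *chain* is $t-M,t-2M,\dots,t'$, where $t'$ is the first term that is at most $L$ or is not a stockout. No period of the chain is closing. Otherwise every later period of the chain, and $t$ itself, would close a cycle of length $M$.

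It follows that different chains are disjoint, and that all members other than $t'$ are waiting periods. At most $M$ chains have $t'\le L$, and together they contribute at most $M\delta$.

For $i$ in any other chain, $i+M$ is a stockout, so
$$y_{i+M}\ge q_{i+1}\ge y_i-o_i-(x_i-x_{i+1}).$$
Iterating, $y_t\ge d_{t'}-\delta-\sum_{i\in\text{chain}}(o_i+C/T)$. Consequently,
$$z_t\le\frac{(2M\delta-y_t)^+}{2M}\le Q_{t'}(a)+\frac1{2M}\sum_{i\in\text{chain}}(o_i+C/T).$$
In total, $\sum z_t\le C+2\Xi+\sum o_t/(2M)$. Substitute into (13) and use $L/(2M)<1/2$. ∎

## Appendix B: Proof for the Lower Bounds (Proposition 1)

Demand will be either *low*, equal to $\underline D$, or *high*, equal to some $H>\underline D$. The first $L$ periods are low. From period $M$ on, demand is a concatenation of i.i.d. blocks. A block has positions $0,\dots,W+L$, where $W$ is its first high position and has exponential tails.

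Let $V^{(j)}$ be the number of consecutive low periods starting at position $j$, continuing into the next block if necessary. Call the block law *fair* if
$$\mathbb E[V^{(j)}\mid W>j-M]=r\quad\text{for all }j\ge0\text{ with }\mathbb P(W>j-M)>0.$$
The case $j=0$ says $\mathbb EW=r$.

**Lemma 7.** *Suppose the law is fair. Suppose also that, for fixed offsets $0=n_1<\dots<n_k\le L$, the positions $W+n_i$ are always high. If $M\underline D\le S_1<S_2\le M\underline D+k(H-\underline D)$, then uniformly over policies,*
$$\mathbb ER_T(\{S_1,S_2\})\ge(S_2-S_1)\sqrt{\frac{T\,\mathrm{Var}\,W}{2\pi P}}-o(\sqrt T).$$

*Proof.* We may assume $a_t\le H$. Indeed, postponing the part of an order above $H$ preserves all sales and does not raise stocks.

Let $V_t$ count the consecutive low periods starting at period $t\ge M$. The demands through $t-M$ determine the position $j$ of $t$ in its block. About that block they reveal only that $W>j-M$. Fairness gives $\mathbb E[V_t\mid d_1,\dots,d_{t-M}]=r$. Since $a_t$ was ordered on that information, $\mathbb E[(a_t-\underline D)(V_t-r)]=0$.

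We have $J_t\ge J_{t-1}+a_t-\underline D$ in low periods, $J_t\ge0$ always, and $\sum\ell_t\ge\sum d_t-\sum a_t$. With $\mathcal C_0=r\sum_t(d_t-\underline D)$, these give
$$\mathcal C\ge\mathcal C_0+\sum_{t=M}^T(a_t-\underline D)\big(\min(V_t,T+1-t)-r\big).$$
Removing the truncation changes the sum by at most $H$ times the squared length of the low run containing $T+1$. That square has mean $O(\log^2T)$. So $\mathbb E\mathcal C\ge\mathbb E\mathcal C_0-O(\log^2T)$.

Let $N_t$ count the blocks whose first high period is at most $t$. This is a renewal process with spacings $M+W$. For $S\in\{S_1,S_2\}$, set
$$\tilde Y_t=\underline D(t-L)+\frac{S-M\underline D}k\sum_{i=1}^kN_{t-n_i}.$$
Then $\tilde Y_t\le0$ for $t\le L$, $\;\tilde Y_t-\tilde Y_{t-1}\le d_t$, and $\tilde Y_t-\tilde Y_{t-M}\le S$. By (1), $Y_t^S\ge\tilde Y_t$. By (2),
$$\mathcal C(S)\le\mathcal C_0+(S-M\underline D)\Gamma+O(1),\qquad\Gamma=T-PN_T.$$
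Hence $\mathbb ER_T\ge(S_2-S_1)\mathbb E\Gamma^--(S_1-M\underline D)\mathbb E\Gamma-O(\log^2T)$.

Wald's identity gives $\mathbb E\Gamma\le P$. By the renewal central limit theorem, $\Gamma/\sqrt T$ converges in law to a centered normal variable with variance $\mathrm{Var}\,W/P$. Fatou's lemma completes the proof. ∎

**Proof of Proposition 1(b).** Take a maximizer in (3). Realize it as $W(U)=\#\{j\ge0:F(j)>U\}$, with $U$ uniform on $(0,1)$. Define
$$G_j(\theta)=\varphi(j)-r\theta+\int_\theta^1(W(u)+M-j)^+du.$$
This function is continuous and strictly decreasing in $\theta$, and it is nonincreasing in $j$. Lemma 1(a) gives $G_j(F(j-1))\ge0$. Admissibility gives $G_j(F(j-M))=\varphi(j)-rF(j-M)\le0$. So $G_j$ has a unique root $\theta_j\in[F(j-1),F(j-M)]$, and $\theta_j$ is nonincreasing in $j$.

Declare position $j$ high exactly when $W\le j$ and $U<\theta_j$. The high positions then form a nonempty run that starts at $W$.

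If $U<\theta_j$, then $V^{(j)}=(W-j)^+$. If $\theta_j\le U<F(j-M)$, the block is low from position $j$ on, and $V^{(j)}$ has conditional mean $W+M-j+r$. Therefore
$$\mathbb E[V^{(j)};W>j-M]=G_j(\theta_j)+rF(j-M)=rF(j-M).$$
The law is fair. Apply Lemma 7 with $k=1$, $H=\bar S$, $S_1=\underline S$ and $S_2=\bar S$. ∎

**Proof of Proposition 1(a).** Let $H=\bar D$ and $w=\lceil2r\rceil$. Since $r\ge1$, we have $w\le3r$.

If $M<2w$, use the preceding law with $S_1=M\underline D$ and $S_2=S_1+\bar D-\underline D$. Since $\sigma^2\ge r\ge P/7$, the claim follows.

Otherwise let $k=\lfloor M/(2w)\rfloor\ge1$ and $\alpha=r/w\le1/2$. Define two profiles:
$$m^1_j=\begin{cases}|w-(j\bmod2w)|&\text{if }j\le(2k-1)w,\\ \min\{j-(2k-1)w,\ r\}&\text{otherwise,}\end{cases}\qquad m^0_j=\frac{r-\alpha m_j^1}{1-\alpha}.$$
Both are nonnegative, change by at most $1$ per step, and equal $r$ for $j\ge M$.

With probability $\alpha$, a block has type $1$ and length $M+w$. Otherwise it has type $0$ and length $M$. In a block of type $i$, position $j$ is low with probability $m^i_j/(1+m^i_{j+1})$, independently across positions.

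Then $W=w$ in type $1$ and $W=0$ in type $0$. So $\mathbb EW=r$ and $\mathrm{Var}\,W=r(w-r)\ge r^2$. In both types, the positions $W,\,W+2w,\dots,W+2(k-1)w$ are high.

Backward induction shows that $V^{(j)}$ has mean $m_j^i$ in type $i$. For $j<M$ these means average to $r$. For $j\ge M$ only type $1$ occurs, and $m_j^1=r$. So the law is fair.

Apply Lemma 7 with $S_1=M\underline D$ and $S_2=S_1+k(\bar D-\underline D)$. The coefficient of $\sqrt T$ is at least $kr(\bar D-\underline D)/\sqrt{2\pi P}$. Here $k\ge M/(12r)$ and $M\ge4P/5$, so $kr\ge P/15$. Since $15\sqrt{2\pi}<38$, the proof is complete. ∎
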